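# Explicit Minimax Quantum State Tomography with Few Stabilizer Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistically optimal tomography from few measurement settings has so far required random settings. We give a deterministic construction. For $n$ qubits, $d=2^n$, and any $r\le d$, we list $r\,2^{O(\log^3n)}=r\,d^{o(1)}$ stabilizer bases, each computable in time polynomial in $n$. When $T$ copies are divided equally among these bases, one estimator has expected trace norm error $O(\tau_s(\rho)+s\sqrt{d/T})$ for every state $\rho$ and every $s\le r$, where $\tau_s$ is the spectral tail. The list therefore attains the nonadaptive single copy minimax rates over rank classes and polynomial spectral decay classes, with no logarithmic loss. The number of bases is optimal up to the factor $2^{O(\log^3n)}$. A convex likelihood program attains the same bound with an additional factor $\sqrt{\ln d}$ in the noise term. The construction also gives explicit measurements for stable low rank matrix recovery and phase retrieval, with $rd^{1+o(1)}$ measurements and dimension free constants. The main ingredient is an explicit Clifford family that decouples all but $\log_2r+O(1)$ qubits from any $r$ dimensional reference system.

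## I. Introduction

Learning a state of rank $r$ in dimension $d$ to trace norm error $\varepsilon$ takes $\Theta(dr^2/\varepsilon^2)$ nonadaptive single copy measurements [1]–[3]. Zhao [1] showed that the periodic Clifford circuits of Cho and Kim [4] attain this rate, and also the minimax rate over classes with polynomial spectral decay. That experiment draws a new random circuit for each copy, and [1] leaves basis reuse open.

Parameter counting suggests that about $r$ bases should suffice, and random bases come close. This is known for Haar bases in exact recovery [5] and in Fisher information [6]. Cho, Oh, and Kim [7] use $\widetilde O(r^2/\varepsilon^2)$ random Clifford bases. Cho and Kim [8] reduce this to a polylogarithmic number for pure states, and give a nearly optimal low rank extension. The Clifford guarantees hold with high probability for a state fixed before the bases are drawn.

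Much less is known about lists that can be written down in advance and serve every state. To our knowledge, all explicit lists with nearly optimal copy complexity contain at least $d+1$ bases, even for pure states [3], [4]. Short explicit lists determine a state from exact probabilities [9], but they have no comparable stability guarantee. Matrix recovery has the same gap. About $rd$ random measurements give dimension free stability [10], whereas explicit constructions of that size [11], [12] are not known to. Work on derandomizing phase retrieval has reduced the randomness without removing it [13], [14].

We close this gap up to a factor $d^{o(1)}$ in the number of bases, and with no loss in the number of copies. Our list consists of $r\,2^{O(\log^3n)}$ stabilizer bases. It satisfies a deterministic stability inequality for all pairs of states, from which the statistical results follow.

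The construction alternates mutually unbiased bases with randomness extractors. This scheme is due to Indyk [15] and, for uncertainty relations, to Fawzi, Hayden, and Sen [16]. It corresponds to $r=1$ below. With a reference system, the object we need is a quantum to classical extractor in the sense of Berta, Fawzi, and Wehner [17], whose efficient constructions use exponentially many unitaries. We show that $2^{O(\log^3n)}$ Clifford unitaries suffice for a reference of any dimension. The proof combines an overlap estimate in the style of [18] with Trevisan's extractor, which is secure against quantum side information [19].

The link between decoupling and the preservation of distances between pure states appears in [16], [20]. We prove a version for Ky Fan norms of matrices of arbitrary rank. It plays the role that lossless expansion plays in sparse recovery [21]; see [22] for a related matrix notion. The resulting inequality survives the erasure of high probability outcomes, and this is what controls the Born noise. The logarithm free estimator then uses the testing method of Le Cam and Birgé [23].

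Sections II and III describe the experiment and the results. Section IV derives the statistical bounds from the stability inequality, and Section V proves that inequality. Section VI bounds the number of bases from below.

## II. Experiment and Parameter Classes

### A. States, loss, and spectral classes

Let $d=2^n$ and let $\mathcal D_d$ be the set of density matrices. For a Hermitian matrix $A$, write $\|A\|_{(s)}$ for the sum of its $s$ largest singular values, and put
$$\tau_s(A)=\|A\|_{\rm tr}-\|A\|_{(s)}.$$
This is the trace norm distance from $A$ to the matrices of rank at most $s$. The letters $c,C$ denote positive universal constants.

Following [1], for $\alpha>1$ and $L\ge1$ define
$$\mathcal C_{\alpha,d}(L)=\{\rho\in\mathcal D_d:\tau_s(\rho)\le Ls^{1-\alpha}\text{ for all }s\},$$
$$\mathsf r_{\alpha,L}(d,T)=\min\Big\{1,\;L^{1/\alpha}(d/T)^{\frac{\alpha-1}{2\alpha}},\;\sqrt{d^3/T}\Big\}.$$
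For $d\ge514$, every randomized nonadaptive single copy procedure has worst case expected trace loss at least $c_\alpha\mathsf r_{\alpha,L}(d,T)$ on this class [1, Sec. VI].

### B. Fixed designs and observation law

A *fixed design* is a list of $N$ orthonormal bases, with repetitions allowed. Let $\nu$ be the uniform law on its $Nd$ labeled vectors $\varphi$, and set
$$f_A(\varphi)=d\langle\varphi|A|\varphi\rangle .$$
Then $\mathbb E_\nu[d\varphi\varphi^*]=I$ and $\mathbb E_\nu f_A=\operatorname{tr}A$.

Given $T\ge N$ copies, we measure $\lfloor T/N\rfloor$ of them in each basis. This discards at most half of the copies, so we assume that $N$ divides $T$. The observed vectors $\varphi_1,\dots,\varphi_T$ are independent, and every function $\psi$ satisfies
$$\frac1T\sum_t\mathbb E_\rho\psi(\varphi_t)=\mathbb E_\nu[f_\rho\psi].\tag{1}$$

We compare outcome laws through
$$\mathsf h(\rho,\sigma)^2=\mathbb E_\nu\frac{(f_\rho-f_\sigma)^2}{(1+f_\rho+f_\sigma)^2}.$$
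The following elementary inequality relates $\mathsf h$ to Hellinger distance:
$$\big(\sqrt{1+x}-\sqrt{1+y}\big)^2\ge\frac{(x-y)^2}{4(1+x+y)}\qquad(x,y\ge0).\tag{2}$$

### C. The explicit measurement family

A list of Clifford unitaries or stabilizer bases is *explicit* if a deterministic algorithm, given the parameters and an index, outputs the corresponding circuit in time polynomial in $n$. We write $\mathbb E_U$ for the uniform average over a list.

Split the $m$ bits of a row index into a prefix $x\in\{0,1\}^j$ and a suffix. For a matrix $F$ with $2^m$ rows, let $F_x$ be the block of rows with prefix $x$. A list of $m$ qubit unitaries is **$(R,j,\epsilon)$ decoupling** if every $F$ with at most $R$ columns satisfies
$$\mathbb E_U\sum_{x\in\{0,1\}^j}\big\|(UF)_x^*(UF)_x-2^{-j}F^*F\big\|_{\rm tr}\le\epsilon\|F\|_{\rm F}^2.\tag{3}$$
In words, measuring $j$ qubits gives an almost uniform outcome that is almost independent of any $R$ dimensional reference.

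Fix the constants $\delta=2^{-16}$, $g_0=2560/\delta$, and $\theta=\delta2^{-g_0}$. For $1\le r\le d$, Section V-B constructs an integer $\mu\le n$ and an explicit Clifford list $\mathcal U$ with three properties. Put $M=2^\mu$ and $K=d/M$.

- **(U1)** $|\mathcal U|\le2^{C(\log_22n)^3}$ and $M\le2^{g_0+2}r$. Either $M\ge2r$ or $\mu=n$.
- **(U2)** $\mathcal U$ is $(2r,n-\mu,\delta)$ decoupling.
- **(U3)** If $B\succeq0$ and the sets $H_U\subseteq\{0,1\}^n$ have size at most $\theta d$, then $\mathbb E_U\operatorname{tr}(\Pi_{H_U}UBU^*)\le2\delta\operatorname{tr}B$. Here $\Pi_H$ is the coordinate projector onto $H$.

After applying $U\in\mathcal U$, we measure in one of $2M-1$ *pair bases*. The first is the computational basis. The others are indexed by a nonzero $z\in\mathbb F_2^n$ supported on the last $\mu$ bits and a phase $\zeta\in\{1,i\}$. They consist of the vectors
$$\big(|a\rangle\pm\zeta|a+z\rangle\big)/\sqrt2,$$
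with one $a$ taken from each pair $\{a,a+z\}$. These are stabilizer bases. They implement the usual polarization identity, as in [14].

Call the resulting design $\mathcal B_{n,r}$. It is explicit, and its size is
$$N=(2M-1)|\mathcal U|\le r\kappa_n,\qquad\kappa_n:=2^{C(\log_22n)^3}.\tag{4}$$
Note that $\kappa_n=d^{o(1)}$. In particular, $\kappa_n\le Cd$.

## III. Estimators and Main Results

### A. The two estimators

*Testing estimator.* Put $\varepsilon_s=s\sqrt{d/T}$. For each $s\le r$, fix a maximal $\varepsilon_s$ separated set $\mathcal N_s$, in trace norm, of states of rank at most $s$. A candidate is a pair $(\sigma,s)$ with $\sigma\in\mathcal N_s$.

Let $A_0$ be a large universal constant. Whenever two candidates satisfy
$$\|\sigma-\sigma'\|_{\rm tr}\ge A_0\max\{\varepsilon_s,\varepsilon_{s'}\},$$
the test of Lemma 5 declares one of them the winner. The score $\Gamma(\sigma,s)$ is the maximum of $A_0\varepsilon_s$ and the distances from $\sigma$ to all candidates that beat it. Let $\widehat\rho_{\rm test}$ be the state of a candidate with least score.

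*Likelihood estimator.* Let $\widehat\rho_{\rm lik}$ maximize, to additive accuracy $d/T$, the function
$$\ell(\sigma)=\frac1T\sum_t\ln\big(1+f_\sigma(\varphi_t)\big)+\mathbb E_\nu\ln(1+f_\sigma)$$
over $\mathcal D_d$. This function is concave and $2d$ Lipschitz in Frobenius norm. Projected gradient ascent therefore computes the estimator in time polynomial in $d$ and $T$.

### B. Uniform stability and statewise oracle inequalities

The first theorem involves no probability.

**Theorem 1 (Explicit uniform stability).** *Let $1\le s\le r\le d$. The design $\mathcal B_{n,r}$ satisfies, for all $\rho,\sigma\in\mathcal D_d$,*
$$\|\sigma-\rho\|_{\rm tr}\le4\tau_s(\rho)+C_0\sqrt s\,\mathsf h(\rho,\sigma),\tag{5}$$
*where $C_0$ is universal. For every Hermitian $\Delta$, it also satisfies*
$$\|\Delta\|_{(s)}\le\tfrac14\|\Delta\|_{\rm tr}+\sqrt{2s}\,\|f_\Delta\|_{L^2(\nu)}.\tag{6}$$

The proof is in Section V.

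**Theorem 2 (Statewise adaptive oracle inequalities).** *For the design $\mathcal B_{n,r}$, every $T\ge N$, and every $\rho\in\mathcal D_d$,*
$$\mathbb E_\rho\|\widehat\rho_{\rm test}-\rho\|_{\rm tr}\le C\min_{s\le r}\Big\{\tau_s(\rho)+s\sqrt{d/T}\Big\},\tag{7}$$
$$\mathbb E_\rho\|\widehat\rho_{\rm lik}-\rho\|_{\rm tr}\le C\min_{s\le r}\Big\{\tau_s(\rho)+s\sqrt{d\ln(2d)/T}\Big\}.\tag{8}$$

The proof is in Section IV. The expectations are over measurement outcomes only, so the state may be chosen with full knowledge of the design. Neither estimator uses the rank, spectrum, or eigenbasis of $\rho$.

In particular, $O(dr^2/\varepsilon^2)$ copies suffice for expected error $\varepsilon$ on every state of rank at most $r$. The list of bases does not depend on $\varepsilon$.

### C. Spectral class minimax consequence

Put $y=(L^2T/d)^{1/(2\alpha)}$ and $s_*=\min\{d,\lceil y\rceil\}$.

**Corollary 3 (Minimax rate with few explicit bases).** *An explicit design with at most $s_*\kappa_n$ bases has worst case expected trace loss at most $C\mathsf r_{\alpha,L}(d,T)$ on $\mathcal C_{\alpha,d}(L)$. For $d\ge514$, this matches the lower bound for all randomized nonadaptive single copy designs, up to a factor depending only on $\alpha$.*

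*Conversely, if $A\ge1$ and a fixed design has worst case risk at most $A\,\mathsf r_{\alpha,L}(d,T)<1$, then it contains at least $\frac12A^{-1/(\alpha-1)}s_*$ bases.*

*Proof.* Write $\xi=\sqrt{d/T}$, so that $\mathsf r_{\alpha,L}=\min\{1,y\xi,d\xi\}$ and $y\xi=Ly^{1-\alpha}$. If $y<1$, the rate equals one and there is nothing to prove.

Otherwise take $r=s=s_*$ in (7). We have $s_*\le2\min\{y,d\}$, and $\tau_{s_*}\le\min\{y,d\}\xi$ on the class. This gives the upper bound when $T\ge N$. If $T<N\le Cs_*d$, then $s_*\xi\ge c$, and the trivial loss bound $2$ suffices.

For the converse, we may assume $N\le d/2$. Proposition 10 then gives $LN^{1-\alpha}\le ALy^{1-\alpha}$, and $y\ge s_*/2$. ∎

### D. Comparison and consequences

Table I compares copy bounds for rank $r$ and trace norm error $\varepsilon$.

**Table I.** Settings and copies, up to constants.

| Scheme | Choice of bases | Bases | Copies |
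|---|---|---|---|
| Periodic Clifford [1] | random | one per copy | $dr^2/\varepsilon^2$ |
| Reused Clifford [7] | random | $\widetilde O(r^2/\varepsilon^2)$ | $\widetilde O(dr^2/\varepsilon^2)$ |
| Bootstrapping [8], $r=1$ | random | $\operatorname{polylog}(d/\varepsilon)$ | $d/\varepsilon^2$ |
| Mutually unbiased [3] | explicit | $d+1$ | $dr^2\ln d/\varepsilon^2$ |
| This work, testing | explicit | $r\,2^{O(\log^3n)}$ | $dr^2/\varepsilon^2$ |
| This work, likelihood | explicit | $r\,2^{O(\log^3n)}$ | $dr^2\ln d/\varepsilon^2$ |

Inequality (6) is a robust null space property [10], so it applies beyond density matrices.

**Corollary 4 (Explicit stable matrix recovery).** *Let $X$ be Hermitian, and suppose the data $b$ satisfy $\|b-f_X\|_{L^2(\nu)}\le\eta$. Let $\widehat X$ minimize the trace norm among Hermitian matrices satisfying the same constraint. Then*
$$\|\widehat X-X\|_{\rm tr}\le4\tau_s(X)+12\sqrt s\,\eta\qquad(s\le r).$$

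*Proof.* Put $\Delta=\widehat X-X$. By Mirsky's inequality, the singular values of $X$ and $\Delta$ differ in $\ell_1$ by at most $\|X+\Delta\|_{\rm tr}\le\|X\|_{\rm tr}$. Splitting this sum at index $s$ gives
$$\|\Delta\|_{\rm tr}\le2\|\Delta\|_{(s)}+2\tau_s(X).$$
Now apply (6) with $\|f_\Delta\|_{L^2(\nu)}\le2\eta$. ∎

This uses $rd\,2^{O((\log\log d)^3)}$ explicit rank one measurements. The noise normalization is the natural one, since a Haar vector gives $\mathbb Ef_A^2\asymp\|A\|_{\rm F}^2$ for traceless $A$. Taking $X=xx^*$ gives deterministic stable phase retrieval for every $x\in\mathbb C^d$. Other dimensions follow by padding with zeros.

## IV. Statistical Upper Bounds

This section uses only (5).

### A. A robust test

**Lemma 5.** *Let $\sigma,\sigma'$ be states of ranks at most $s,s'\le r$, and let $v=\|\sigma-\sigma'\|_{\rm tr}>0$. There is a test between them with the following property. If $\rho$ is within $v/12$ of one of the two states, the test selects the other with probability at most $\exp(-cTv^2/\min\{s,s'\})$.*

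*Proof.* Let $\mathcal K,\mathcal K'\subset\mathcal D_d$ be the closed trace norm balls of radius $v/12$ around $\sigma,\sigma'$. Choose $(\omega,\omega')\in\mathcal K\times\mathcal K'$ to minimize
$$\gamma=\mathbb E_\nu\big(\sqrt{1+f_\omega}-\sqrt{1+f_{\omega'}}\big)^2=4-2\,\mathbb E_\nu\sqrt{(1+f_\omega)(1+f_{\omega'})}.$$
We have $\|\omega-\omega'\|_{\rm tr}\ge10v/12$, while $\tau_s(\omega)$ and $\tau_{s'}(\omega')$ are at most $v/12$. Apply (5) in both orders and use (2) to obtain
$$\gamma\ge\frac{\mathsf h(\omega,\omega')^2}4\ge\frac{v^2}{16C_0^2\min\{s,s'\}}.$$

Set $\psi=\sqrt{(1+f_{\omega'})/(1+f_\omega)}$. First order optimality over the two convex balls gives
$$\mathbb E_\nu[(1+f_\rho)(\psi-1)]\le-\gamma/2\quad(\rho\in\mathcal K),$$
$$\mathbb E_\nu[(1+f_\rho)(\psi^{-1}-1)]\le-\gamma/2\quad(\rho\in\mathcal K').$$

Select $\sigma'$ exactly when
$$S=\sum_t\ln\psi(\varphi_t)+T\,\mathbb E_\nu(\psi-1)$$
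is positive. Independence, (1), and $x\le e^{x-1}$ give $\mathbb E_\rho e^S\le e^{-T\gamma/2}$ for $\rho\in\mathcal K$. Since $1-\psi\le\psi^{-1}-1$, they also give $\mathbb E_\rho e^{-S}\le e^{-T\gamma/2}$ for $\rho\in\mathcal K'$. Markov's inequality completes the proof. ∎

### B. From tests to the oracle

*Proof of (7).* We first count candidates. A Hermitian matrix of rank at most $k$ and trace norm at most $v$ has the form $W\Lambda W^*$, where $W$ is $d\times k$, $\|W\|_{\rm op}\le1$, and $\Lambda$ is diagonal with $\|\Lambda\|_{\rm tr}\le v$. Volumetric nets for $W$ and $\Lambda$ cover this set by $(Cv/\varepsilon)^{3kd}$ balls of radius $\varepsilon\le v$. Apply this to differences of points of $\mathcal N_{s'}$. Any ball of radius $v\ge\varepsilon_{s'}$ then contains at most $(Cv/\varepsilon_{s'})^{6s'd}$ of these points.

Fix $s\le r$ and choose $\sigma_0\in\mathcal N_s$ with
$$\|\sigma_0-\rho\|_{\rm tr}\le b:=2\tau_s(\rho)+\varepsilon_s.$$
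Let $u\ge\max\{12b,A_0\varepsilon_s\}$. If $\Gamma(\sigma_0,s)>u$, then $(\sigma_0,s)$ is beaten by some $(\sigma',s')$ at distance $v\ge\max\{u,A_0\varepsilon_{s'}\}$. The exponent in Lemma 5 satisfies
$$\frac{Tv^2}{\min\{s,s'\}}\ge\frac{s'd}2\Big(\frac v{\varepsilon_{s'}}\Big)^2+\frac12\Big(\frac u{\varepsilon_s}\Big)^2.$$

Group the competitors by $s'$ and by the integer $l\ge0$ with $2^l\le v/(A_0\varepsilon_{s'})<2^{l+1}$. For $A_0$ large enough,
$$\mathbb P\{\Gamma(\sigma_0,s)>u\}\le e^{-cu^2/\varepsilon_s^2}\sum_{s'\ge1}\sum_{l\ge0}(C2^lA_0)^{6s'd}e^{-cs'd\,4^lA_0^2}\le e^{-cu^2/\varepsilon_s^2}.$$
Integrating in $u$ gives $\mathbb E\,\Gamma(\sigma_0,s)\le Cb$.

Finally, the distance between two candidates is at most the larger of their scores. Indeed, either one beats the other, or their distance is below the comparison threshold. Hence $\|\widehat\rho_{\rm test}-\sigma_0\|_{\rm tr}\le\Gamma(\sigma_0,s)$, and (7) follows. ∎

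### C. From the likelihood to the oracle

*Proof of (8).* Write $\sigma=\widehat\rho_{\rm lik}$, $\Delta=\sigma-\rho$, and $w=f_\Delta/(1+f_\rho)>-1$. Then
$$-\frac dT\le\ell(\sigma)-\ell(\rho)=\frac1T\sum_t\ln(1+w(\varphi_t))+\mathbb E_\nu\ln(1+w).$$
Use $\ln(1+w)\le w$ in the first term and $\ln(1+w)\le w-(\sqrt{1+w}-1)^2$ in the second. By (2),
$$\mathbb E_\nu(\sqrt{1+w}-1)^2\ge\mathsf h(\rho,\sigma)^2/4.$$

Since $\mathbb E_\nu[(1+f_\rho)w]=\operatorname{tr}\Delta=0$, the linear terms sum to $\operatorname{tr}(\Xi\Delta)$, where
$$\Xi=\frac1T\sum_t(X_t-\mathbb EX_t),\qquad X_t=\frac{d\varphi_t\varphi_t^*}{1+f_\rho(\varphi_t)}.$$
Therefore
$$\mathsf h(\rho,\sigma)^2\le4\|\Xi\|_{\rm op}\|\Delta\|_{\rm tr}+4d/T.$$
Substitute this in (5) and absorb the factor $\|\Delta\|_{\rm tr}^{1/2}$:
$$\|\Delta\|_{\rm tr}\le C\Big(\tau_s(\rho)+s\|\Xi\|_{\rm op}+\sqrt{sd/T}\Big).$$

We have $0\preceq X_t\preceq dI$. By (1),
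$$\sum_t\mathbb EX_t^2=Td\;\mathbb E_\nu\Big[\frac{f_\rho}{(1+f_\rho)^2}\,d\varphi\varphi^*\Big]\preceq\frac{Td}4I.$$
The matrix Bernstein inequality [24, Thm. 6.1.1] gives
$$\mathbb E\|\Xi\|_{\rm op}\le\sqrt{d\ln(2d)/T}+d\ln(2d)/T.$$
This proves (8) when $T\ge d\ln(2d)$. For smaller $T$, the loss bound $2$ suffices. ∎

## V. Explicit Circuit Estimates

### A. One round of decoupling

We use Trevisan's extractor with quantum side information [19, Thm. 4.6], together with the weak designs of overlap parameter two from [25]. The combined statement is as follows.

> Let $E:\mathbb F_2^m\times\{0,1\}^t\to\mathbb F_2$ be a classical strong extractor for min entropy $k_0$ with error $\epsilon_0$. For every $j$, there are $t$ element sets $I_1,\dots,I_j\subseteq\{1,\dots,O(t^2)\}$, computable in time polynomial in $j$ and $t$, with the following property. Put $\operatorname{Ext}_y(a)=(E(a,y|_{I_l}))_{l\le j}$. Let $(\varrho_a)_{a\in\mathbb F_2^m}$ be positive semidefinite matrices of total trace one. If $\varrho_a\preceq Z$ for all $a$, where $\operatorname{tr}Z\le\epsilon_02^{-k_0-2j}$, then a uniform seed $y$ satisfies
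> $$\mathbb E_y\sum_x\Big\|\sum_{a:\operatorname{Ext}_y(a)=x}\varrho_a-2^{-j}\sum_a\varrho_a\Big\|_{\rm tr}\le6j\sqrt{\epsilon_0}.\tag{9}$$

We need $E$ to be linear in $a$. View $a$ as a polynomial of degree less than $m$ over $\mathbb F_q$, where $q$ is the least power of two with $q\ge m/\epsilon_0^2$. Set
$$E(a,(\beta,\beta'))=\operatorname{Tr}_{\mathbb F_q/\mathbb F_2}(\beta'a(\beta)),\qquad\beta,\beta'\in\mathbb F_q.$$
For a source of min entropy $k_0$, the mean squared bias of this bit is the probability that two independent samples agree at $\beta$. That probability is at most $2^{-k_0}+m/q$. We may therefore take $k_0=2\log_2(1/\epsilon_0)$ and $t=2\log_2q$.

**Lemma 6 (One round).** *Suppose $g=m-\lceil\log_2R\rceil\ge1024$, and put $j=\lfloor g/16\rfloor$. There is an explicit list of $2^{O(\log^2m)}$ Clifford unitaries on $m$ qubits that is $(R,j,40/g)$ decoupling.*

*Proof.* Take $g^2$ members of the standard explicit set of $2^m+1$ mutually unbiased stabilizer bases [26]. Denote them by $(v_{i,a})_{a\in\mathbb F_2^m}$. Let $\|F\|_{\rm F}=1$, pad $F$ to $R$ columns, and put $u_{i,a}=F^*v_{i,a}$. For every $i$, we have $\sum_au_{i,a}u_{i,a}^*=F^*F$.

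*Step 1: the reference rarely predicts a short list of outcomes.* Set $k=g/4$ and define
$$\eta_i=\max\Big\{\sum_au_{i,a}^*Q_au_{i,a}:\ 0\preceq Q_a\preceq I,\ \sum_aQ_a\preceq2^kI\Big\}\le1.\tag{10}$$
Let $(Q_{i,a})_a$ be optimal, and put
$$\mathbf Q_i=\sum_av_{i,a}v_{i,a}^*\otimes\overline{Q_{i,a}},\qquad\Psi=\sum_lFe_l\otimes e_l.$$
Then $\Psi$ is a unit vector, $0\preceq\mathbf Q_i\preceq I$, and $\eta_i=\langle\Psi|\mathbf Q_i|\Psi\rangle$. For $i\ne i'$, unbiasedness gives
$$\|\mathbf Q_i^{1/2}\mathbf Q_{i'}^{1/2}\|_{\rm op}^2\le\operatorname{tr}(\mathbf Q_i\mathbf Q_{i'})=2^{-m}\operatorname{tr}\Big(\sum_aQ_{i,a}\sum_{a'}Q_{i',a'}\Big)\le2^{-m}4^kR\le2^{-g/2}.$$

The norm of $\sum_i\mathbf Q_i$ equals that of the block matrix $(\mathbf Q_i^{1/2}\mathbf Q_{i'}^{1/2})_{i,i'}$. Bounding the latter by row sums yields
$$\mathbb E_i\eta_i\le g^{-2}+2^{-g/4}\le2g^{-2}.\tag{11}$$

*Step 2: smoothing.* Fix $i$ and drop it from the notation. The program (10) is strictly feasible. Semidefinite duality therefore gives $Z,B_a\succeq0$ such that
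$$u_au_a^*\preceq Z+B_a,\qquad2^k\operatorname{tr}Z+\sum_a\operatorname{tr}B_a=\eta.$$
The first relation implies that $u_a=Z^{1/2}p+B_a^{1/2}p'$ for some $p,p'$ with $\|p\|^2+\|p'\|^2\le1$. Put $\tilde u_a=Z^{1/2}p$. Then
$$\tilde u_a\tilde u_a^*\preceq Z,\qquad\sum_a\|u_a-\tilde u_a\|^2\le\eta.$$
It follows that $\lambda:=\sum_a\|\tilde u_a\|^2\le4$. By Cauchy–Schwarz,
$$\sum_a\|u_au_a^*-\tilde u_a\tilde u_a^*\|_{\rm tr}\le3\sqrt\eta.\tag{12}$$

*Step 3: extraction.* Take $\epsilon_0=g^{-4}$. The seed length is $O(\log^2m)$, and the entropy requirement of (9) is met because $12\log_2g+2j\le g/4=k$.

If $\lambda>\eta$, apply (9) to $\tilde u_a\tilde u_a^*/\lambda$, which is dominated by a matrix of trace at most $2^{-k}$. After rescaling, the left side of (9) for $\tilde u_a\tilde u_a^*$ is at most $8/g$. If $\lambda\le\eta$, that left side is trivially at most $2\eta$.

By (12), the left side of (9) for $\varrho_a=u_au_a^*$ is at most $8/g+2\eta+6\sqrt\eta$. By (11), its average over $i$ is at most $20/g$.

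*Step 4: circuits.* If the linear map $\operatorname{Ext}_y$ is not surjective, it misses at least half of the outputs, so its error in (9) is at least one. Any map has error at most two. Replacing each such map by a coordinate projection thus at most doubles the average error.

Complete each resulting surjection to an invertible map $T_y$ of $\mathbb F_2^m$, whose first $j$ outputs are the extracted bits. The unitaries $v_{i,a}\mapsto|T_ya\rangle$ are Clifford. For them, the left side of (3) is exactly the average just bounded. ∎

### B. Construction of the list

Decoupling lists compose. Suppose one list is $(R,j,\epsilon)$ decoupling, and a second list on the remaining qubits is $(R,j',\epsilon')$ decoupling. Apply the second bound to each block $(UF)_x$, and use $\sum_x\|(UF)_x\|_{\rm F}^2=\|F\|_{\rm F}^2$. The triangle inequality shows that the list of all products is $(R,j+j',\epsilon+\epsilon')$ decoupling.

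**Theorem 7 (Explicit decoupling).** *For every $n$ and $1\le r\le d$, there is an explicit Clifford list satisfying (U1)–(U3).*

*Proof.* Apply Lemma 6 repeatedly with $R=2r$, each time to the qubits not yet assigned to the prefix. Continue while the gap $g$ exceeds $g_0$.

Each round multiplies $g$ by a factor between $15/16$ and $31/32$. There are thus $O(\log2n)$ rounds, and their errors sum to at most $40\cdot32/g_0=\delta/2$. Let $\mu$ be the number of remaining qubits. Either no round was needed and $\mu=n$, or $2^\mu\ge2r$. In both cases $\mu\le\lceil\log_22r\rceil+g_0$.

Now continue on these $\mu$ qubits with $R=1$, until $\mu'\le g_0$ qubits remain. Let $\mathcal U$ be the list of all products of the rounds. It satisfies (U1). The second stage acts unitarily within each block of size $2^\mu$. It does not change the Gram matrices of these blocks, so (U2) holds.

By composition, $\mathcal U$ is also $(1,n-\mu',\delta)$ decoupling. A set of at most $\theta d$ coordinates meets at most $\theta d$ blocks of size $2^{\mu'}$. For a unit vector, the average mass on these blocks is therefore at most $\theta2^{\mu'}+\delta\le2\delta$. This proves (U3) for rank one $B$, and the general case follows by linearity. ∎

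### C. Decoupling preserves Ky Fan norms

From now on, blocks have size $M$, and there are $K$ of them. The next lemma must handle a matrix of arbitrary rank, although (U2) concerns only $2r$ columns.

**Lemma 8 (Block diagonal certificate).** *Let $\Delta$ be Hermitian and $s\le r$. There are Hermitian block diagonal matrices $O_U$, with $\|O_U\|_{\rm op}\le1$ and every block of rank at most $s$, such that*
$$\mathbb E_U\operatorname{tr}(O_UU\Delta U^*)\ge\|\Delta\|_{(s)}-29\sqrt\delta\,\|\Delta\|_{\rm tr}.$$

*Proof.* Normalize $\|\Delta\|_{\rm tr}=1$. Write $\Delta=W\Lambda W^*+\Delta_1$, where the isometry $W$ holds the $s$ eigenvectors whose eigenvalues have largest modulus. Let $J$ be a diagonal sign matrix with $J\Lambda=|\Lambda|$. If $\mu=n$, take $O_U=UWJW^*U^*$. We may therefore assume $M\ge2r$.

For arrays indexed by $(U,x)$, write $[\![Y]\!]^2=\mathbb E_U\sum_x\|Y_x\|_{\rm F}^2$. Let $F$ have at most $2r$ columns, and let $V_x$ be an isometric polar factor of $(UF)_x$. The Powers–Størmer inequality $\|A^{1/2}-B^{1/2}\|_{\rm F}^2\le\|A-B\|_{\rm tr}$ and (U2) give
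$$[\![(UF)_x-K^{-1/2}V_x(F^*F)^{1/2}]\!]\le\sqrt\delta\,\|F\|_{\rm F}.\tag{13}$$

Choose
$$G=|\Lambda|+I/s,\qquad F=WG^{1/2},\qquad O_U=\bigoplus_xV_xJV_x^*.$$
Then $\|F\|_{\rm F}^2\le2$. The added term $I/s$ will let us invert $G$ in the tail estimate.

*The leading part.* We have $W\Lambda W^*=FDF^*$, where $D=\Lambda G^{-1}$ is a contraction. Let $\widetilde F$ have blocks $K^{-1/2}V_xG^{1/2}$. Then $\|\widetilde F\|_{\rm F}=\|F\|_{\rm F}$ and
$$\operatorname{tr}(O_U\widetilde FD\widetilde F^*)=\operatorname{tr}(J\Lambda)=\|\Delta\|_{(s)}.$$
By (13), replacing $\widetilde F$ with $UF$ changes this by at most $2\sqrt\delta\|F\|_{\rm F}^2\le4\sqrt\delta$ on average.

*The tail.* Put $P=\mathbb E_UU^*|O_U|U$, where $|O_U|=\bigoplus_xV_xV_x^*$. We claim that every isometry $W'$ with at most $s$ columns, all orthogonal to $W$, satisfies
$$\operatorname{tr}(W'^*PW')\le25\delta s.\tag{14}$$

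Set $F'=W'/\sqrt s$. The matrix $[F,F']$ has Gram matrix $G\oplus I/s$, whose trace is at most $3$. Apply (13) to it, and write its polar factors as $[A_x,B_x]$. Then $A_x^*B_x=0$, and
$$[\![(UF)_x-K^{-1/2}A_xG^{1/2}]\!]\le\sqrt{3\delta},\qquad[\![(UF')_x-(Ks)^{-1/2}B_x]\!]\le\sqrt{3\delta}.$$
Compare the first bound with (13) for $F$. Since $G\succeq I/s$,
$$[\![(Ks)^{-1/2}(V_x-A_x)]\!]\le(\sqrt2+\sqrt3)\sqrt\delta.$$
Now $V_x^*B_x=(V_x-A_x)^*B_x$, so
$$[\![V_x^*(UF')_x]\!]\le(\sqrt2+2\sqrt3)\sqrt\delta\le5\sqrt\delta.$$
Squaring gives (14).

Order the eigenvectors of $\Delta$ by decreasing modulus of eigenvalue, and divide them into consecutive groups of size $s$. The first group is $W$. Every modulus in a later group is at most the mean modulus in the preceding group. Applying (14) to each later group gives
$$\big|\mathbb E_U\operatorname{tr}(O_UU\Delta_1U^*)\big|\le\operatorname{tr}(P|\Delta_1|)\le25\delta.$$
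Adding the two errors proves the lemma. ∎

### D. Erasures and the stability inequality

Given sets $H_U$, call a design vector $\varphi=U^*w$ *retained* if its pair basis vector $w$ vanishes on $H_U$.

**Proposition 9 (Null space property with erasures).** *If $|H_U|\le\theta d$ for every $U$, then every Hermitian $\Delta$ and every $s\le r$ satisfy*
$$\|\Delta\|_{(s)}\le\tfrac14\|\Delta\|_{\rm tr}+\big(2s\,\mathbb E_\nu[f_\Delta^2\mathbf 1_{\rm retained}]\big)^{1/2}.$$

*Proof.* Put $Y=U\Delta U^*$ and $Y'=(I-\Pi_{H_U})Y(I-\Pi_{H_U})$. Cauchy–Schwarz and (U3) give
$$\mathbb E_U\|Y-Y'\|_{\rm tr}\le2\,\mathbb E_U\big(\operatorname{tr}(\Pi_{H_U}|Y|)\,\|\Delta\|_{\rm tr}\big)^{1/2}\le2\sqrt{2\delta}\,\|\Delta\|_{\rm tr}.$$
Let $Y'_{xx}$ be the diagonal blocks of $Y'$. Each block of the certificate in Lemma 8 has Frobenius norm at most $\sqrt s$. Since $29\sqrt\delta+2\sqrt{2\delta}<1/4$,
$$\|\Delta\|_{(s)}\le\tfrac14\|\Delta\|_{\rm tr}+\Big(sK\,\mathbb E_U\sum_x\|Y'_{xx}\|_{\rm F}^2\Big)^{1/2}.\tag{15}$$

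Let $a\ne b$ be coordinates in the same block, both outside $H_U$. The four pair vectors supported on $\{a,b\}$ have
$$\langle w|Y|w\rangle=\tfrac12(Y_{aa}+Y_{bb})\pm\operatorname{Re}(\zeta Y_{ab}).$$
The squares of these four numbers sum to at least $2|Y_{ab}|^2$. The computational basis supplies the terms $Y_{aa}^2$. Hence
$$\mathbb E_\nu[f_\Delta^2\mathbf 1_{\rm retained}]\ge\frac{d^2}{(2M-1)d}\,\mathbb E_U\sum_x\|Y'_{xx}\|_{\rm F}^2\ge\frac K2\,\mathbb E_U\sum_x\|Y'_{xx}\|_{\rm F}^2.$$
Substitute this in (15). ∎

*Proof of Theorem 1.* Taking every $H_U$ empty gives (6).

For (5), let $\Delta=\sigma-\rho$ and choose
$$H_U=\{a:d\langle a|U(\rho+\sigma)U^*|a\rangle>2/\theta\}.$$
Markov's inequality gives $|H_U|\le\theta d$. A retained pair vector is supported on at most two coordinates, both outside $H_U$. Positivity of $\rho+\sigma$ then gives $f_\rho+f_\sigma\le4/\theta$ on that vector. Therefore
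$$\mathbb E_\nu[f_\Delta^2\mathbf 1_{\rm retained}]\le(1+4/\theta)^2\,\mathsf h(\rho,\sigma)^2.$$

Since $\rho-\sigma\preceq\rho$, the positive eigenvalues of $\rho-\sigma$ beyond the first $s$ sum to at most $\tau_s(\rho)$. Together with $\operatorname{tr}\Delta=0$, this gives
$$\|\Delta\|_{\rm tr}\le2\tau_s(\rho)+2\|\Delta\|_{(s)}.$$
Proposition 9 now yields (5) with $C_0=4\sqrt2(1+4/\theta)$. ∎

## VI. Lower Bounds on the Number of Bases

The arguments below are standard. The first is a dimension count, as in [27]. The second adapts Gross's argument for Pauli observables [28]. Both hold for every sample size.

**Proposition 10.** *Consider a fixed design with $N$ bases.*

1. *If $N\le d/2$, two orthogonal states of rank at most $N$ have identical outcome laws. The worst case expected trace loss on $\mathcal C_{\alpha,d}(L)$ is then at least $\min\{1,LN^{1-\alpha}\}$.*
2. *Suppose the bases are stabilizer bases, $r<d$ is a power of two, and $N\le r\log_2(d/r)$. Then two orthogonal states of rank $r$ have identical outcome laws.*

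*Proof.* For the first claim, consider
$$\Delta=\begin{pmatrix}0&X^*\\X&0\end{pmatrix},\qquad X\in\mathbb C^{(d-N)\times N}.$$
These traceless matrices form a real space of dimension $2N(d-N)>N(d-1)$. Hence some nonzero member has $f_\Delta=0$. Its normalized positive and negative parts $\rho_\pm$ are the required states.

With $\beta=\min\{1,LN^{1-\alpha}\}$, the states $(1-\beta)e_1e_1^*+\beta\rho_\pm$ belong to the class. They have the same outcome law and are at distance $2\beta$, which gives the risk bound.

For the second claim, draw a uniform stabilizer group with $k=\log_2(d/r)$ generators, ignoring signs. Each basis measures $d-1$ nonidentity Pauli operators. The expected number of measured nonidentity elements of the group is at most
$$N(d-1)\frac{2^k-1}{d^2-1}<\frac Nr\le k.$$
For some group, the measured elements therefore span a proper subgroup. Two different sign assignments agree on that subgroup. The corresponding normalized code projectors are orthogonal and have the same outcome law. ∎

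## VII. Discussion

The nonadaptive single copy minimax rates of [1] can be attained without randomizing the measurement. One explicit list of stabilizer bases serves all states, and its length is within a factor $d^{o(1)}$ of the minimum. The result is asymptotic: our constants are very large, and we have not tried to optimize them.

*Number of bases.* The factor $2^{O(\log^3n)}$ comes from $O(\log n)$ rounds with seeds of length $O(\log^2n)$. Proposition 10 shows that a factor of order $n$ is necessary for stabilizer bases at low rank. Whether $r\operatorname{poly}(n)$ explicit bases suffice remains open. A decoupling list of polynomial size would, already for $r=1$, improve the Euclidean embeddings of [15], [16].

*Computation.* The estimator in (7) searches exponentially large nets. The polynomial time estimator in (8) loses $\sqrt{\ln d}$ in the noise term. We do not know whether this loss is real.

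*Circuit depth.* Every basis has a Clifford circuit with $O(n^2)$ gates. We do not obtain the logarithmic depth without ancillas that the periodic ensemble provides. Combining that depth with a short explicit list remains open.
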